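\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{On the Convergence of Subgradient Projections with Strategical
Relaxation: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Butnariu, Censor, Gurfil and Hadar on
the convergence of subgradient projections with strategical relaxation. The
theorem assumes either a feasible set with an interior point or a strictly
convex envelope of the constraints. One descent estimate, obtained from the
subgradient inequality at the midpoint between the iterate and a feasible
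point, settles both cases. The proof takes no limits of subgradients and
covers the entire range of parameters of the original theorem.
\end{abstract}

\section{Introduction}

In this paper we reprove the main convergence theorem of Butnariu, Censor,
Gurfil and Hadar \cite[Theorem 4.1]{bcgh}, with its original hypotheses and
conclusion. Apart from elementary properties of convex functions, including
their continuity on $R^{n}$, we need only the Bolzano--Weierstrass theorem.

Let $f_{1},f_{2},\ldots,f_{m}:R^{n}\rightarrow R$ be convex, and write
$\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ for the Euclidean inner
product and norm. The associated \textit{convex feasibility problem} (CFP)
asks for a point of
\begin{equation}
Q:=\{x\in R^{n}\mid f_{i}(x)\leq0,\ i=1,2,\ldots,m\}.
\end{equation}
The method studied in \cite{bcgh} moves against an average of subgradients of
the most violated constraints. Its step size is governed by the current
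violation and by a Lipschitz constant. The longest permitted step can be an
exact reflection, which need not bring the iterate closer to any point of $Q$.
The task of a convergence proof is to show that this lack of progress cannot
occur, even asymptotically, away from $Q$.

\subsection{Fej\'{e}r monotone methods: Tools and earlier work}

A sequence is \textit{Fej\'{e}r monotone} with respect to a set if its distance
from each point of the set is nonincreasing. The use of this property for
relaxation methods, reflections included, goes back to Motzkin and Schoenberg
\cite{ms}; see Bauschke and Borwein \cite{bb} for a survey. For subgradient
projections, see Polyak \cite{polyak} and Censor and Lent \cite{cl}. The
classical estimate for these methods keeps the relaxation parameters away from
$2$, a margin which is not available here. Raik \cite{raik} showed that a
sequence converges if it is Fej\'{e}r monotone with respect to a set with
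nonempty interior (see also \cite[Fact 1]{cutter}). This offers a shortcut in
one case of the theorem, but not in the strictly convex case, where $Q$ may be
a single point.

The method itself was analyzed by Butnariu and Mehrez \cite{bm}, under a global
Lipschitz condition and with $\operatorname{int}Q\neq\emptyset$. The only proof
of the full theorem known to us is that in \cite[Lemmas 4.2--4.5]{bcgh}. It
extracts a subsequence along which the iterates, step sizes, weights and
subgradients all converge. It identifies the limits by means of the formula for
the subdifferential of a maximum, local boundedness and closedness of
subdifferentials, and a lemma from \cite{bm}. It then treats one case by a
hyperplane argument and the other by directional derivatives.

We retain the two standard outer steps of that proof, namely, confining the
iterates to a ball by induction and turning a feasible accumulation point into
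the limit. Everything between them is replaced by an explicit lower bound on
the progress of a step, which is a continuous function of the iterate alone.
Two familiar ideas are involved. Evaluating the subgradient inequality at a
midpoint is a standard way of exploiting strict convexity; Bauschke, Wang, Wang
and Xu \cite[Proposition 9.9]{projectors} use it to show that a subgradient
projection of an infeasible point remains infeasible for a strictly convex
constraint. Combining strict decrease with continuity and compactness is the
principle behind convergence theorems for paracontractions, see Elsner,
Koltracht and Neumann \cite{ekn}. Our contribution is the observation that the
midpoint supplies a single such bound under both hypotheses of the theorem,
however the subgradients and step sizes are selected.

\section{The method with strategical relaxation: Preliminaries}

Let $f(x):=\max\{f_{i}(x)\mid1\leq i\leq m\}$ be the \textit{envelope} of the
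constraints. It is convex, hence continuous, and
$Q=\{x\in R^{n}\mid f(x)\leq0\}$. We restate \cite[Algorithm 3.1]{bcgh}.

\begin{algorithm}
\label{alg}Subgradient projections with strategical relaxation.

\textbf{Initialization:} Fix $M>0$ and $x^{0}\in R^{n}$.

\textbf{Iterative step:} For each $i$ in
$I(x^{k}):=\{i\mid f_{i}(x^{k})=f(x^{k})\}$, select a subgradient
$\xi_{i}^{k}\in\partial f_{i}(x^{k})$ and a weight $w_{i}^{k}\geq0$, the
weights summing to $1$. Select $\lambda_{k}$ with
\begin{equation}
\max(0,f(x^{k}))\leq\lambda_{k}M^{2}\leq2\max(0,f(x^{k})),\label{step}
\end{equation}
and put
\begin{equation}
x^{k+1}=x^{k}-\lambda_{k}\nu^{k},\quad\text{where}\quad
\nu^{k}:=\sum_{i\in I(x^{k})}w_{i}^{k}\xi_{i}^{k}.
\end{equation}
\end{algorithm}

For $i\in I(x^{k})$, the definition of a subgradient gives
$\langle\xi_{i}^{k},y-x^{k}\rangle\leq f_{i}(y)-f_{i}(x^{k})\leq
f(y)-f(x^{k})$. Averaging over $i$, we obtain
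\begin{equation}
\langle\nu^{k},y-x^{k}\rangle\leq f(y)-f(x^{k}),\quad\text{for all }
y\in R^{n}.\label{sub}
\end{equation}

\section{The method with strategical relaxation: Convergence analysis}

We write $B(x,r)$ for the ball with center $x$ and radius $r$. The proof below
is valid whether balls are taken to be open or closed. The requirement
$M\geq L(B(x^{0},r))$ of \cite{bcgh}, in which $L(S)$ is a Lipschitz constant
of $f$ on $S$, amounts to
\begin{equation}
|f(x)-f(y)|\leq M\Vert x-y\Vert,\quad\text{for all }x,y\in B(x^{0},r).
\label{lip}
\end{equation}

\begin{theorem}[Butnariu, Censor, Gurfil and Hadar]
\label{thm}Let $M$, $x^{0}$ and $r>0$ satisfy (\ref{lip}) and
$B(x^{0},r/2)\cap Q\neq\emptyset$. Assume one or both of the following:

(i) $B(x^{0},r/2)\cap\operatorname{int}Q\neq\emptyset$;

(ii) $f$ is strictly convex.

\noindent Then every sequence $\{x^{k}\}_{k=0}^{\infty}$ produced by Algorithm
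\ref{alg} converges to a point of $Q$.
\end{theorem}

The proof rests on two lemmas about the continuous functions
\begin{equation}
g_{q}(x):=f(x)-2f\left(\frac{x+q}{2}\right),\quad q\in Q.
\end{equation}
Convexity of $f$ gives
\begin{equation}
g_{q}(x)\geq-f(q)\geq0,\quad\text{for all }x\in R^{n}\text{ and }q\in Q.
\label{nonneg}
\end{equation}

\begin{lemma}
\label{lem:pos}Let $z\in Q$. If $z\in\operatorname{int}Q$ or $f$ is strictly
convex, then $g_{z}(x)>0$ for every $x\notin Q$.
\end{lemma}

\begin{proof}
Suppose that $x\notin Q$ and $g_{z}(x)=0$. Then $f(z)=0$ by (\ref{nonneg}), and
$f$ meets its chord over the segment $[z,x]$ at the midpoint. Being convex, it
coincides with that chord:
\[
f(z+t(x-z))=tf(x)>0,\quad\text{for }0<t\leq1.
\]
Thus $f$ is not strictly convex, and $z$ is a limit of points outside $Q$. This
contradicts the hypothesis.
\end{proof}

\begin{lemma}
\label{lem:descent}Assume (\ref{lip}). If $x^{k}\notin Q$ and
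$\Vert x^{k}-x^{0}\Vert<r$, then, for every $q\in Q$,
\begin{equation}
\Vert x^{k+1}-q\Vert^{2}\leq\Vert x^{k}-q\Vert^{2}
-\frac{2}{M^{2}}\,f(x^{k})\,g_{q}(x^{k}).\label{descent}
\end{equation}
\end{lemma}

\begin{proof}
For small $t>0$ the point $y=x^{k}+t\nu^{k}$ lies in $B(x^{0},r)$, so
(\ref{sub}) and (\ref{lip}) give
$t\Vert\nu^{k}\Vert^{2}\leq Mt\Vert\nu^{k}\Vert$. Hence
$\Vert\nu^{k}\Vert\leq M$ and, by (\ref{step}),
$\lambda_{k}\Vert\nu^{k}\Vert^{2}\leq2f(x^{k})$. Next, (\ref{sub}) at
$y=(x^{k}+q)/2$ reads
\[
\langle\nu^{k},x^{k}-q\rangle\geq f(x^{k})+g_{q}(x^{k}).
\]
Therefore,
\[
\Vert x^{k}-q\Vert^{2}-\Vert x^{k+1}-q\Vert^{2}
=\lambda_{k}\left(2\langle\nu^{k},x^{k}-q\rangle
-\lambda_{k}\Vert\nu^{k}\Vert^{2}\right)\geq2\lambda_{k}g_{q}(x^{k}).
\]
Since $g_{q}(x^{k})\geq0$ and $\lambda_{k}\geq f(x^{k})/M^{2}$, this yields
(\ref{descent}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
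If some $x^{k}$ lies in $Q$, then $\lambda_{k}=0$ and the sequence is constant
from there on. Assume, therefore, that $f(x^{k})>0$ for all $k$. Choose
$z\in B(x^{0},r/2)\cap Q$, with $z\in\operatorname{int}Q$ if (i) holds. By
Lemma \ref{lem:pos}, the continuous product $fg_{z}$ is positive outside $Q$.

We claim that $\Vert x^{k}-z\Vert\leq r/2$ and $\Vert x^{k}-x^{0}\Vert<r$ for
all $k$. This is true for $k=0$. If it is true for $k$, then Lemma
\ref{lem:descent} gives $\Vert x^{k+1}-z\Vert<\Vert x^{k}-z\Vert\leq r/2$, and
the triangle inequality gives $\Vert x^{k+1}-x^{0}\Vert<r$. So the sequence is
bounded, and (\ref{descent}) holds for all $k\geq0$ and all $q\in Q$.

Let $x^{\ast}$ be an accumulation point of the sequence. The numbers
$\Vert x^{k}-z\Vert^{2}$ decrease to a limit, so (\ref{descent}) with $q=z$
forces $f(x^{k})g_{z}(x^{k})\rightarrow0$. By continuity,
$f(x^{\ast})g_{z}(x^{\ast})=0$, whence $x^{\ast}\in Q$. Now (\ref{descent}) and
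(\ref{nonneg}) with $q=x^{\ast}$ show that $\Vert x^{k}-x^{\ast}\Vert$ is
nonincreasing. As it tends to $0$ along a subsequence,
$x^{k}\rightarrow x^{\ast}$.
\end{proof}

\begin{remark}
Conditions (i) and (ii) enter only through Lemma \ref{lem:pos}. They can thus
be replaced by the weaker assumption that $g_{z}>0$ outside $Q$ for some
$z\in B(x^{0},r/2)\cap Q$. For instance, $f(x_{1},x_{2})=x_{1}^{2}$ satisfies
neither condition, yet $g_{z}(x)=x_{1}^{2}/2$ for every $z\in Q$.
\end{remark}

\begin{remark}
Some assumption of this kind is needed. Let $m=n=1$, $f(x)=|x|$, $M=1$,
$x^{0}=1$ and $r=3$. The admissible choice $\lambda_{k}=2f(x^{k})$ produces
$x^{k}=(-1)^{k}$. Here $Q=\{0\}$ and $g_{0}$ vanishes identically.
\end{remark}

\section{Conclusions}

The single estimate (\ref{descent}) confines the iterates to the region where
the Lipschitz bound applies, makes their accumulation points feasible, and
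gives convergence of the whole sequence. Weights, step sizes and subgradients
do not appear in it, so the proof needs neither their limits nor any
subdifferential calculus. The two hypotheses of the theorem serve the same
purpose: each prevents the envelope from growing linearly from the value zero
along a segment that starts at the chosen feasible point.

\end{document}
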